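# Frank–Wolfe Data Segmentation Moves Class Boundaries by the Square Root of Their Mean Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Allen–Cahn and Merriman–Bence–Osher schemes for graph-based segmentation are modelled on mean curvature flow. Faccio, Porcelli, Rinaldi and Stoll proposed replacing them by a Frank–Wolfe method for a penalized Ginzburg–Landau energy. We ask whether this method has a geometric law of its own. On large random geometric graphs, for every penalty parameter $\varepsilon>2$ and a wide class of small step sizes, we prove that class boundaries move with speed proportional to the *square root* of their weighted mean curvature. For any number of classes, each class is a viscosity supersolution of this flow. For two classes and uniform density, the iterates converge to the level-set flow through singularities. Unlike mean curvature flow, the limiting motion reaches strictly stable cuts in finite time. For $\varepsilon<2$, nearly binary partitions are pinned.

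## 1. Motivation

A common way to divide data points $x_1,\dots,x_n$ into $K$ classes is to connect them with the weights
$$w_{ij}=\exp\big(-|x_i-x_j|^2/2\sigma^2\big)$$
and minimize a Ginzburg–Landau energy on the resulting graph [4]. With $W=(w_{ij})$ and the degree matrix $D$, put $A=D^{-1/2}WD^{-1/2}$. The normalized Laplacian is $L_s=I-A$.

The established solvers come with a geometric picture, in which the boundary between two classes moves by its mean curvature. Faccio, Porcelli, Rinaldi and Stoll [12] avoid the projections and eigendecompositions of these solvers by using a concave quadratic penalty, of weight $1/\varepsilon$, and a Greedy Frank–Wolfe (GFW) method. Their theory concerns small $\varepsilon$, and they show that GFW stops after one step if $\varepsilon$ is small enough. Their network experiments use $\varepsilon=50$, where it does not.

How, then, does Frank–Wolfe move a class boundary? One might expect mean curvature flow again. We find instead that the outward normal velocity is
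$$V=-\kappa\,\operatorname{sign}(H_\rho)\,|H_\rho|^{1/2},\qquad H_\rho=H+\partial_\nu\log\rho. \tag{1}$$
Here $\rho$ is the data density, $\nu$ is the outward normal, and $H=\operatorname{div}\nu$. The constant $\kappa$ depends only on $\varepsilon$, and time is measured by $\sigma^{3/2}$ times the sum of the step sizes.

The heuristic reason is that a convex combination approaches a vertex of the simplex only geometrically. In units of the interface width, a front of speed $c$ drags a tail whose height and length are both of order $c$. The mass $c^2$ of this tail is the only resistance to the motion, and it must balance a curvature force of order $\sigma H_\rho$.

### Contribution

We prove (1) for the discrete iteration on the graph, with arbitrary tie-breaking and an explicit $\kappa$. To our knowledge, no interface law was known for a Frank–Wolfe method.

The iteration does not preserve order, and for $K\ge3$ it is a system. We handle both difficulties with a scalar inequality that each class satisfies separately.

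We also show that stable cuts are reached in finite time, that the threshold $\varepsilon=2$ is sharp, and that the short step of [12] is covered when the fidelity weight is large.

### Organization of the paper

Section 2 describes the model, and Section 3 reviews the known limits of other schemes. Section 4 contains the main results. Section 5 discusses step sizes, and Section 6 lists what remains open. Proofs are given in the Appendix.

## 2. The penalty model on geometric graphs

Let $x_1,x_2,\dots$ be independent samples from a smooth positive density $\rho$ on the flat torus $\mathbb T^d$, $d\ge2$. Balls are always assumed embedded. We fix $K\ge2$ and $\varepsilon$, and choose $\sigma=\sigma_n$ with
$$\sigma\to0,\qquad n\sigma^{d+2}/\log n\to\infty. \tag{2}$$
The labelled nodes lie in a fixed closed set $\Lambda$, possibly empty, and $O=\mathbb T^d\setminus\Lambda$.

Let $\Sigma$ be the set of $n\times K$ matrices whose rows lie in the unit simplex. The energy of [12] is
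$$E(U)=\frac12\langle U,L_sU\rangle+\frac1\varepsilon\sum_{i,a}U_{ia}(1-U_{ia})+\frac{\omega_0}2\sum_{i\text{ labelled}}|U_i-\hat U_i|^2,\qquad U\in\Sigma.$$
At a node in $O$ its gradient is $\varepsilon^{-1}\mathbf 1-Z_i$, where the *scores* are
$$Z=AU-\theta U,\qquad \theta=1-2/\varepsilon .$$

A *run* is a sequence with $U^0,S^k\in\Sigma$ and $\alpha_k\in(0,1]$ such that
$$U^{k+1}=(1-\alpha_k)U^k+\alpha_kS^k,\qquad S^k_i=\mathbf e_b\ \text{ for some } b\in\arg\max_a Z^k_{ia}\quad(x_i\in O).$$
The classical Frank–Wolfe method produces a run. GFW restricts the maximum to the support of $U_i^k$. It therefore also produces a run whenever the unlabelled rows of $U^0$ are positive and all $\alpha_k<1$.

Except where stated otherwise, $\varepsilon>2$, so that $0<\theta<1$. Let $\gamma$ and $\gamma_d$ be the standard Gaussian densities on $\mathbb R$ and $\mathbb R^d$.

**Proposition 2.1.** *There is a unique interval $I=(-\ell,\ell)$ such that the operator $f\mapsto\gamma*(f1_I)$ on $L^2(I)$ has largest eigenvalue $\theta$. This eigenvalue is simple, with an even eigenfunction $\phi$ that is smooth and positive on $\bar I$.*

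The constant in (1) is
$$\kappa=\|\phi\|_{L^2(I)}\big/\phi(\ell).$$

Randomness enters only through the next lemma. For $x\in\mathbb T^d$, put $y_j=(x_j-x)/\sigma$, using the shortest representative of $x_j-x$, and set
$$\deg(x)=\sum_je^{-|y_j|^2/2},\qquad A_j(x)=\frac{e^{-|y_j|^2/2}}{\sqrt{\deg(x)\deg(x_j)}},\qquad \Delta_\rho r=\Delta r+\nabla\log\rho\cdot\nabla r.$$
Thus $A_{ij}=A_j(x_i)$.

**Lemma 2.2.** *Almost surely, the following hold uniformly in $x$.*

*(i) We have $\sum_jA_j=1+o(\sigma)$, $\sum_jA_j|y_j|^3=O(1)$ and $\sum_j|\nabla A_j|=O(1/\sigma)$. For fixed $\eta>0$ and large $n$, every ball of radius $\eta\sigma$ contains at least $c_\eta n\sigma^d$ nodes, with $c_\eta>0$.*

*(ii) Uniformly over polynomials $P$ of degree at most two and nondecreasing $Q:\mathbb R\to[-1,1]$,*
$$\sum_jA_j(x)Q(P(y_j))=\int\gamma_d(y)\Big(1+\frac\sigma2\,y\cdot\nabla\log\rho(x)\Big)Q(P(y))\,dy+o(\sigma).$$

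*(iii) If $Q$ is also Lipschitz, and $r\in C^3(B_\eta(x))$ satisfies $|\nabla r|=1$, then*
$$\sum_{x_j\in B_\eta(x)}A_j(x)\,Q\Big(\xi+\frac{r(x_j)-r(x)}\sigma\Big)=(\gamma*Q)(\xi)+\frac\sigma2\Delta_\rho r(x)\,(\gamma*Q)'(\xi)+o(\sigma).$$
*The error is uniform in $\xi\in\mathbb R$, given bounds on $1/\eta$, $\|r\|_{C^3}$ and $\operatorname{Lip}Q$.*

All later statements hold on this event of probability one, simultaneously for all runs.

## 3. Existing limits of PDE-based approaches

Evans [11] and Barles and Georgelin [1] proved that the Merriman–Bence–Osher (MBO) scheme converges to mean curvature flow. The closest predecessor of this paper is the work of Laux and Lelmi [15], who proved this for two classes on random geometric graphs. McAlister and Burns [16] obtain the same flow from best responses in a coordination game. In our notation, thresholding with the kernel $A$ is the case $\varepsilon=2$, $\alpha_k=1$.

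For two classes, the penalty in $E$ is the double-obstacle potential, studied on graphs by Budd and van Gennip [6]. The corresponding Allen–Cahn equation converges to mean curvature flow [7], as do nonlocal Glauber dynamics [14]. The exponent $1/2$ in (1) is thus an effect of the solver.

Nonlinear functions of curvature can be built into a scheme by design [3, 13]. They can also result from memory: De Gennaro [10] derives powers larger than one from the time-fractional Allen–Cahn equation.

We use two standard ideas from this literature. One is the passage from smooth barriers to viscosity solutions, due to Barles and Souganidis [2]. The other is the correction of a one-dimensional profile through a solvability condition, as in [14].

## 4. Projection-free methods: the square-root law

Consider one run for each $n$, and set
$$t_k=\sigma^{3/2}\sum_{l<k}\alpha_l .$$
Fix $T>0$. We assume that the runs reach time $T$ and satisfy two conditions.

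- **(S1)** There is $k_0$, independent of $n$, such that $\alpha_k\le1/(K\varepsilon)$ for $k\ge k_0$.
- **(S2)** For every $\delta>0$, we have $\ \sigma\sum_{k:\ t_k<T,\ \alpha_k>\delta\sigma}\alpha_k\to0$.

For example, $\alpha_k=2/(k+3)$ is admissible. Section 5 gives other rules.

Let $\Omega^a$ consist of the points of $O\times[0,T)$ that have a relative neighbourhood $N$ such that, for all large $n$,
$$(x_i,t_k)\in N\ \Longrightarrow\ S_i^k=\mathbf e_a .$$
These sets are relatively open. They are disjoint, because the points $(x_i,t_k)$ become dense. On a compact subset of $\Omega^a\cap\{t>0\}$, the oracle has returned $\mathbf e_a$ throughout a preceding time interval of some fixed length $\eta$. On that subset,
$$1-U^k_{ia}\le\exp(1-\eta\sigma^{-3/2}). \tag{3}$$
So $\Omega^a$ is the region occupied by class $a$ in the limit.

We say that class $a$ *starts on* an open set $\Omega^a_0\subset O$ if $U_i^0=U^{\rm in}(x_i)$ there, for a continuous function $U^{\rm in}$ on $\Omega_0^a$ whose $a$-th entry is strictly the largest. No prepared transition layer is required.

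With $G(s)=\operatorname{sign}(s)|s|^{1/2}$, the level-set form of (1) is
$$\partial_tv=F(x,\nabla v,\nabla^2v),\qquad F(x,p,X)=\kappa|p|^{1/2}\,G\Big(\operatorname{tr}X-\frac{p^\top Xp}{|p|^2}+p\cdot\nabla\log\rho(x)\Big). \tag{4}$$
Setting $F(x,0,X)=0$ makes $F$ continuous. A lower semicontinuous $\chi$ is a *viscosity supersolution* if $\partial_t\varphi\ge F(x,\nabla\varphi,\nabla^2\varphi)$ at every local minimum of $\chi-\varphi$ with $\varphi$ smooth. It is equivalent to test with functions that are $C^2$ in $x$ and $C^1$ in $t$.

**Theorem 4.1 (Square-root law).** *For every class $a$, the indicator $\chi^a$ of $\Omega^a$ is a viscosity supersolution of (4) in $O\times(0,T)$. If class $a$ starts on $\Omega_0^a$, then $\Omega_0^a\times\{0\}\subset\Omega^a$.*

Each class therefore advances at least as fast as (1) prescribes. Applying this on both sides of an interface determines its velocity.

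**Corollary 4.2 (Convergence).**

*(i) If, locally in $O\times(0,T)$, a smoothly moving hypersurface has $\Omega^a$ on one side and $\Omega^b$ on the other, with $a\neq b$, then it satisfies (1).*

*(ii) Let $\rho\equiv1$ and $\Lambda=\emptyset$, and let class $a$ start on $\Omega_0^a$. Let $v^a$ be the viscosity solution of (4) with a continuous initial datum whose positivity set is $\Omega^a_0$. Then $U_i^k\to\mathbf e_a$ uniformly for $(x_i,t_k)$ in compact subsets of $\{v^a>0,\ 0<t<T\}$.*

For two classes and $U^{\rm in}$ continuous on $\mathbb T^d$, take $v^1=-v^2$ with datum $U_1^{\rm in}-U_2^{\rm in}$. Part (ii) then identifies the limit everywhere off the zero level set, including after singularities. For instance, a round droplet has radius
$$R(t)=\Big(R_0^{3/2}-\tfrac32\kappa\sqrt{d-1}\;t\Big)^{2/3}.$$

Next let $\Gamma=\partial C$ be a smooth closed hypersurface with $H_\rho=0$. Call it *strictly stable* if, for some smooth $\zeta>0$, the hypersurfaces $\Gamma_s=\{x+s\zeta(x)\nu(x):x\in\Gamma\}$ satisfy $\partial_sH_\rho>0$ at $s=0$. This holds when the second variation of $\int_\Gamma\rho$ is positive definite: take $\zeta$ to be the first eigenfunction of the Jacobi operator on each component.

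**Corollary 4.3 (Finite-time arrival).** *Let $\Lambda=\emptyset$ and let $\Gamma$ be strictly stable. There are $s_1,\beta>0$ with the following property. Suppose $0<s_0<s_1$, class 1 starts on the inside of $\Gamma_{-s_0}$, and class 2 starts on the outside of $\Gamma_{s_0}$. Then, for $\sqrt{s_0}/\beta\le t<T$, the time slices of $\Omega^1$ and $\Omega^2$ are exactly the two open sides of $\Gamma$.*

By contrast, the avoidance principle prevents a weighted mean curvature flow that starts disjoint from $\Gamma$ from ever touching it.

The restriction $\varepsilon>2$ cannot be lowered.

**Proposition 4.4 (Pinning).** *Let $\varepsilon<2$ and let $B\subset O$ be a closed ball. Suppose $U^0_{ia}\ge(2+\varepsilon)/4$ at all nodes in $B$. Then, for large $n$ and arbitrary step sizes, $S_i^k=\mathbf e_a$ at these nodes for every $k$.*

Theorem 4.1 rests on four lemmas. Fix a class $a$, put $u_i^k=2U_{ia}^k-1$, and let $k_1$ be the first index with $t_{k_1}\ge\sigma$. The first lemma removes the other classes from the problem.

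**Lemma 4.5.** *For large $n$, $k\ge k_1$ and $x_i\in O$,*
$$S_i^k\ne\mathbf e_a\quad\Longrightarrow\quad\theta u_i^k\ge(Au^k)_i-\sigma^2 .$$

The second constructs a profile with a tail. This is where the square root appears.

**Lemma 4.6.** *Let $c_0,h\in\mathbb R$ satisfy $c_0|c_0|<\kappa^2h$. There are $\delta,M>0$ and, for small $\sigma$, nondecreasing functions $Q:\mathbb R\to[-1,1]$ with the following properties. They are Lipschitz uniformly in $\sigma$, and $|Q(\xi)-\operatorname{sign}\xi|\le\sigma^2$ for $|\xi|\ge\ell+1$. Put*
$$\widetilde Q=\frac1\theta\Big(\gamma*Q+\frac{\sigma h}2(\gamma*Q)'\Big)-\delta\sigma,\qquad s(\alpha)=\begin{cases}c_0\sqrt\sigma\,\alpha,&\alpha\le\delta\sigma,\\-M\alpha,&\alpha>\delta\sigma.\end{cases}$$
*Then, for all $\xi\in\mathbb R$ and $0<\alpha\le1/2$:*

*(a) $Q(\xi+s(\alpha))\le(1-\alpha)Q(\xi)+\alpha$;*

*(b) if $\widetilde Q(\xi)\le1$, then $Q(\xi+s(\alpha))\le\max\{(1-\alpha)Q(\xi)-\alpha,\ \widetilde Q(\xi)-2\alpha\}$.*

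The third treats the first iterations.

**Lemma 4.7.** *Let class $a$ start on $\Omega_0^a$, and let $C\subset\Omega_0^a$ be compact. For large $n$, all nodes in $C$ have $S_i^k=\mathbf e_a$ for $k\le k_1$, and $u_i^{k_1}\ge1-\sigma^2$.*

The fourth compares a run with a front that moves more slowly than (1).

**Lemma 4.8.** *Let $B\subset O$ be a closed ball, $0\le t'<t''<T$, and $c_0|c_0|<\kappa^2h$. Let $r$ be continuous on $B\times[t',t'']$, with $r-c_0t$ nonincreasing in $t$. Near its zero set, let $r$ be smooth with $|\nabla r|=1$ and $\Delta_\rho r\ge h$. Assume one of the following:*

*(A) $t'>0$, and every point of $(B\times\{t'\})\cup(\partial B\times[t',t''])$ with $r\ge0$ lies in $\Omega^a$;*

*(B) $t'=0$, $r<0$ on $\partial B\times[0,t'']$, and class $a$ starts on a set containing $\{r(\cdot,0)\ge0\}$.*

*Then $\Omega^a$ contains every point of $\operatorname{int}B\times(t',t'')$ with $r>0$. In case (B) it also contains such points at $t=0$.*

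## 5. Step sizes and complexity

Conditions (S1) and (S2) hold whenever $\sup_k\alpha_k=o(\sigma)$. This includes Armijo backtracking from a trial step of that size.

They also hold for every fixed schedule with $\sum\alpha_k^2<\infty$. Indeed, each term in (S2) tends to zero and is at most $\alpha_k^2/\delta$, so dominated convergence applies. Such a schedule reaches every $T$ if $\sum\alpha_k=\infty$.

The analysis in [12] is built on the short step
$$\alpha_k=\min\Big\{1,\frac{g_k}{L\|S^k-U^k\|_F^2}\Big\},\qquad g_k=\langle\nabla E(U^k),U^k-S^k\rangle,$$
where $L$ is a Lipschitz constant of $\nabla E$. Here $L$ and $\omega_0$ may depend on $n$.

**Proposition 5.1.** *Let $\Lambda$ be a finite union of disjoint closed balls. Suppose all nodes in each ball carry one label, and at least two labels occur. Let $U^0$ agree with the labels and have positive unlabelled rows. If $E(U^0)=o(Ln\sigma)$, then for large $n$ GFW with short steps produces a run satisfying*
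$$\sum_k\alpha_k^2\le\frac{C\,E(U^0)}{Ln\sigma}.$$
*In particular, (S1) and (S2) hold.*

Such initial points have $E(U^0)=O(n)$, and the Lipschitz bound of [12] exceeds $\omega_0$. With that bound as $L$, it suffices that $\omega_0\sigma\to\infty$. The run can fail to reach $T$ only by stopping at, or converging to, a stationary point with positive unlabelled rows. At such a point all $K$ scores tie at every unlabelled node.

The time scale $\sigma^{-3/2}$ is shorter than the scale $\sigma^{-2}$ of thresholding, but this does not save iterations. Under (S2), reaching a fixed positive time takes many more than $\sigma^{-5/2}$ steps. In Proposition 5.1 it takes at least $T^2\sigma^{-3}/\sum\alpha_k^2$ steps, by the Cauchy–Schwarz inequality.

## 6. Conclusions and Future Work

With small steps and $\varepsilon>2$, Frank–Wolfe segmentation approximates a geometric PDE, and this PDE differs from the one behind the schemes it was designed to replace.

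Several cases are not settled here. Armijo backtracking from the unit step, used in the experiments of [12], is not known to satisfy (S2). Some restriction on the steps is necessary, since one accepted unit step freezes GFW permanently.

Theorem 4.1 constrains every class, but it does not determine the motion of triple junctions or the behaviour on $\partial\Lambda$. Nor does it identify the partition that first emerges from the uniform initial rows $1/K$. For nonconstant $\rho$, we do not claim that solutions of (4) are unique.

## Appendix A. Proof of Proposition 2.1

The operator is compact and self-adjoint, with a strictly positive kernel. By Jentzsch's theorem, its largest eigenvalue $\lambda(\ell)$ is simple and has a positive eigenfunction. Simplicity gives evenness. The eigenvalue equation gives smoothness and positivity on $\bar I$.

Rescaling to $(-1,1)$ shows that $\lambda$ is continuous. It is strictly increasing by the Rayleigh principle, since an eigenfunction extended by zero is not positive on a larger interval. Finally, $\lambda(\ell)\le\min\{1,2\ell\gamma(0)\}$, and testing with constants gives $\lambda(\ell)\to1$ as $\ell\to\infty$. ∎

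## Appendix B. Proof of Lemma 2.2

We use the relative Vapnik–Chervonenkis inequality [5, Theorem 5.1] in the following form. For a class of sets of finite VC dimension, with probability at least $1-n^{-2}$, the empirical measure satisfies
$$|\mathbb P_n(J)-\mathbb P(J)|\le C\Big(\sqrt{\mathbb P(J)\log n/n}+\log n/n\Big)$$
for all $J$ in the class. By the Borel–Cantelli lemma, this holds almost surely for all large $n$.

Take the intersections of a metric ball, a superlevel set of $\rho^{-1/2}$, and an open or closed superlevel set of a quadratic polynomial in $y$. The first and third families are semialgebraic of bounded complexity, and the second is nested. The class therefore has finite VC dimension. The node count in (i) follows at once.

Let $g(R)$ be $e^{-R^2/2}$ or $e^{-R^2/4}$, and let $f$ be $1$ or $\rho^{-1/2}$. Write $g$, $f$ and $1+Q\circ P$ as integrals of the indicators of their superlevel sets. A ball of radius $R\sigma$ has probability at most $C(R\sigma)^d$, so
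$$\frac1{n\sigma^d}\sum_jg(|y_j|)f(x_j)Q(P(y_j))=\int_{\mathbb R^d}g(|y|)(f\rho)(x+\sigma y)Q(P(y))\,dy+o(\sigma). \tag{5}$$
Here the sampling error is $O(\sqrt{\log n/(n\sigma^d)})$, which is $o(\sigma)$ by (2). Extending the integral to $\mathbb R^d$ has an exponentially small cost.

In particular, $\deg(x)=n\sigma^d(2\pi)^{d/2}(\rho(x)+o(\sigma))$. Using (5) with $f=\rho^{-1/2}$ and expanding $\sqrt{\rho(x+\sigma y)/\rho(x)}$ gives (ii). Taking $Q=1$ gives the row sum in (i). The moment and gradient bounds follow from (5) with $g(R)=e^{-R^2/4}$.

For (iii), the nodes outside $B_\eta(x)$ have total weight $O(\sigma^3)$. Choose coordinates in which $\nabla r(x)$ is the first basis vector, and write $y=(y^{(1)},y')$. Since $|\nabla r|=1$, the Hessian annihilates this vector. Hence
$$\frac{r(x+\sigma y)-r(x)}\sigma=y^{(1)}+\frac\sigma2\,y'^\top Xy'+O(\sigma^2|y|^3),\qquad\operatorname{tr}X=\Delta r(x).$$
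By (i), the remainder contributes $O(\sigma^2)$.

Now apply (ii) and integrate in $y^{(1)}$ first. The main term is the Gaussian average of $(\gamma*Q)(\xi+\frac\sigma2y'^\top Xy')$, which equals
$$(\gamma*Q)(\xi)+\tfrac\sigma2\Delta r\,(\gamma*Q)'(\xi)+O(\sigma^2).$$
Since $\int z\gamma(z)Q(\xi+z)\,dz=(\gamma*Q)'(\xi)$, the density term is $\frac\sigma2\nabla\log\rho\cdot\nabla r\,(\gamma*Q)'(\xi)+O(\sigma^2)$. ∎

## Appendix C. Proof of Lemma 4.5

The scores satisfy $\sum_bZ_{ib}^k=\sum_jA_{ij}-\theta=1-\theta+o(1)$ and
$$Z^{k+1}=(1-\alpha_k)Z^k+\alpha_k(AS^k-\theta S^k). \tag{6}$$
Let $N_i^k=\sum_b\max\{-Z_{ib}^k,0\}$. Since $Z_{ib}\ge-\theta U_{ib}$, we always have $N_i^k\le1$.

Let $k\ge k_0$, so that $\alpha_k\le(1-\theta)/(2K)\le1/4$. A class $b$ that is not selected has $Z_{ib}^{k+1}\ge(1-\alpha_k)Z_{ib}^k$. The selected class has at least the average score, so its new score is at least
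$$\frac34\cdot\frac{1-\theta-o(1)}K-\alpha_k\ge0 .$$
Thus $N_i^{k+1}\le(1-\alpha_k)N_i^k$. For $k\ge k_1$ this gives $N_i^k\le\exp(k_0-\sigma^{-1/2})\le\sigma^2$.

If a class $b\ne a$ is selected, then $Z^k_{ia}\le Z^k_{ib}$, and
$$(Au^k)_i-\theta u_i^k=Z^k_{ia}-\sum_{b'\ne a}Z^k_{ib'}\le N_i^k\le\sigma^2 .\qquad∎$$

## Appendix D. Proof of Lemma 4.6

**The standing profile.** Normalize $\int_I\phi=2$, and extend $\phi$ to $\mathbb R$ by $\theta\phi=\gamma*(\phi1_I)$. Write $[z]=\max\{-1,\min\{z,1\}\}$ and put
$$\Phi(\xi)=\int_0^\xi\phi,\qquad q=[\Phi],\qquad p=\phi(\ell).$$
Then $q'=\phi1_I$. The functions $\gamma*q$ and $\theta\Phi$ are odd and have the same derivative, so $\gamma*q=\theta\Phi$.

**The corrector.** Choose $c>c_0$ with $c\ne0$ and $c|c|<\kappa^2h$. Put $\ell_c=\ell\operatorname{sign}c$ and
$$f=\frac{\theta h}2\phi-\frac p2\,c|c|\,\gamma(\cdot-\ell_c).$$
The eigenvalue equation at $\ell_c$ gives
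$$\int_If\phi=\frac{\theta p^2}2\big(\kappa^2h-c|c|\big)>0 .$$
Define $\delta>0$ by $\int_I(f-5\theta\delta)\phi=0$. By the Fredholm alternative, there is $\psi\in L^2(I)$ with
$$\theta\psi=\gamma*(\psi1_I)+f-5\theta\delta. \tag{7}$$
This formula extends $\psi$ to a smooth function on $\mathbb R$, bounded together with its derivatives.

Let $\Phi_\sigma=\Phi+\sigma\psi$ and $q_\sigma=[\Phi_\sigma]$. For small $\sigma$, the set $\{|\Phi_\sigma|\le1\}$ is an interval $[\ell_-,\ell_+]$ with $\ell_\pm=\pm\ell+O(\sigma)$. On this interval $\Phi_\sigma'\ge m$ for a fixed $m>0$. Also,
$$\|q_\sigma-q-\sigma\psi1_I\|_{L^1(\mathbb R)}=O(\sigma^2).$$
Set $M=4/m$ and $\mu=|c|\sqrt\sigma$.

**The tail.** If $c>0$, the function $1-\Phi_\sigma-\mu\Phi_\sigma'$ is strictly decreasing on $[\ell_-,\ell_+]$ and has one zero $\xi_*$. Let $Q=q_\sigma$ to the left of $\xi_*$, and
$$1-Q(\xi)=(1-q_\sigma(\xi_*))\,e^{-(\xi-\xi_*)/\mu}\qquad(\xi\ge\xi_*).$$
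Then $\mu Q'\le1-Q$ almost everywhere. Moreover $Q\le q_\sigma$, because $\mu q_\sigma'\ge1-q_\sigma$ to the right of $\xi_*$.

If $c<0$, let $\xi_*$ be the zero of $1+\Phi_\sigma-\mu\Phi_\sigma'$ in $[\ell_-,\ell_+]$. Let $Q=q_\sigma$ to the right of $\xi_*$, and
$$1+Q(\xi)=(1+q_\sigma(\xi_*))\,e^{(\xi-\xi_*)/\mu}\qquad(\xi\le\xi_*).$$

In both cases $Q$ is nondecreasing and uniformly Lipschitz, and it has the required behaviour for $|\xi|\ge\ell+1$.

By Taylor expansion, $\xi_*$ lies at distance $\mu(1+o(1))$ from the nearer endpoint $\ell_\pm$, and the exponential has initial height $p\mu(1+o(1))$. Its area is $p\mu^2(1+o(1))$. The piece it replaces is asymptotically a triangle of area $p\mu^2/2$. Therefore
$$\int(q_\sigma-Q)=\frac p2\,c|c|\,\sigma+o(\sigma),\qquad|q_\sigma-Q|(\xi)\le C\mu e^{-|\xi-\ell_c|/\mu}.$$
It follows that, uniformly on $\mathbb R$,
$$\gamma*Q=\theta\Phi+\sigma\gamma*(\psi1_I)-\frac p2c|c|\sigma\,\gamma(\cdot-\ell_c)+o(\sigma),\qquad(\gamma*Q)'=\theta\phi+o(1).$$
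By (7),
$$\widetilde Q=\Phi_\sigma+4\delta\sigma+o(\sigma)\ge\Phi_\sigma+3\delta\sigma. \tag{8}$$

**Proof of (a).** Write $s=s(\alpha)$. The claim is immediate if $s\le0$. Otherwise $0<c_0<c$ and $s\le\alpha\mu$, so
$$1-Q(\xi+s)\ge e^{-\alpha}(1-Q(\xi))\ge(1-\alpha)(1-Q(\xi)).$$

**Proof of (b).** By (8), the hypothesis implies $\xi\le\ell_+$.

*Case 1: $c>0$.* If $\xi+s\le\ell_-$, then $Q(\xi+s)=-1$ and the claim holds. Otherwise $Q(\xi+s)\le\Phi_\sigma(\xi+s)$. For $\alpha\le\delta\sigma$ this is at most $\Phi_\sigma(\xi)+\alpha$, and for $\alpha>\delta\sigma$ it is at most $\Phi_\sigma(\xi)-4\alpha$. By (8), each bound is at most $\widetilde Q(\xi)-2\alpha$.

*Case 2: $c<0$ and $\alpha\le\delta\sigma$.* Here $s<0$. If $\xi\ge\xi_*$, then $Q(\xi+s)\le\Phi_\sigma(\xi)\le\widetilde Q(\xi)-2\alpha$. If $\xi<\xi_*$, then
$$1+Q(\xi+s)=e^{-\alpha c_0/c}(1+Q(\xi))\le(1-\alpha)(1+Q(\xi)),$$
because $c_0/c>1$ and $\alpha$ is small.

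*Case 3: $c<0$ and $\alpha>\delta\sigma$.* If $\xi+s/2\ge\xi_*$, then
$$Q(\xi+s)\le\Phi_\sigma(\xi+s/2)\le\Phi_\sigma(\xi)-2\alpha\le\widetilde Q(\xi)-2\alpha.$$
Otherwise $1+Q(\xi+s)\le e^{-M\alpha/(2\mu)}(1+Q(\xi))$. For small $\sigma$ the factor is at most $e^{-2\alpha}\le1-\alpha$. ∎

## Appendix E. Proof of Lemma 4.7

Define the margin $m(z)=z_a-\max_{b\ne a}z_b$, a concave function of $z\in\mathbb R^K$. On a compact neighbourhood $C'\subset\Omega^a_0$ of $C$, Lemma 2.2(i) gives $Z_i^0=(1-\theta)U^{\rm in}(x_i)+o(1)$. Hence $m(Z_i^0)\ge\eta$ on $C'$ for a fixed $\eta\in(0,(1-\theta)/2]$.

We always have $m((AS-\theta S)_i)\ge-3$. By the moment bound, there is a fixed $R$ such that this margin is at least $(1-\theta)/2$ whenever all nodes within $R\sigma$ of $x_i$ select $a$.

Suppose the margins are at least $\eta$ on some subset of $C'$ at step $k$. Let $l$ be the first index with $\alpha_k+\dots+\alpha_{l-1}\ge\eta/4$. By (6) and concavity, $\min\{m(Z_i^j),\eta\}$ drops by at most $4\alpha_j$ at step $j$. All nodes of the subset therefore select $a$ at steps $k,\dots,l-1$. By (6) again, the margins at step $l$ are still at least $\eta$ on the subset shrunk by $R\sigma$.

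After $O(\sigma^{-1/2})$ such rounds we have passed $k_1$, and $C'$ has shrunk by only $O(\sqrt\sigma)$. This proves the first claim. The second follows from $1-u_i^{k_1}\le2\exp(-\sigma^{-1/2})$. ∎

## Appendix F. Proof of Lemma 4.8

Take $Q,\delta,M$ from Lemma 4.6, and put
$$\xi_i^k=\frac{r(x_i,t_k)}\sigma-(M+1)\sum_{l<k,\ \alpha_l>\delta\sigma}\alpha_l .$$
By (S2), $\sigma\xi_i^k=r(x_i,t_k)-o(1)$ uniformly. Since $r-c_0t$ is nonincreasing, for small $\sigma$ we have
$$\xi_i^{k+1}\le\xi_i^k+s(\alpha_k). \tag{9}$$

Let $k'$ be the first index with $t_{k'}\ge\max\{t',\sigma\}$. For large $n$ we have $k'\ge k_0$, so $\alpha_k\le1/4$ for $k\ge k'$. We claim that
$$u_i^k\ge Q(\xi_i^k)-\sigma^2\qquad(x_i\in B,\ k\ge k',\ t_k\le t''). \tag{10}$$

**Initial and boundary values.** Fix a small $\eta>0$. Where $r\le-\eta/2$, the right side of (10) is at most $-1$ for large $n$.

In case (A), the points with $r\ge-\eta$ within distance $\eta$ of the bottom or lateral boundary form a compact subset of $\Omega^a\cap\{t>0\}$. There (10) follows from (3). In case (B), we have $r\le-\eta$ within distance $\eta$ of the lateral boundary, and Lemma 4.7 gives (10) at $k'=k_1$.

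Thus (10) holds at $k=k'$, and it holds at all steps for nodes within $\eta$ of $\partial B$. We also take $\eta$ so small that the assumptions made near $\{r=0\}$ hold on the closed $\eta$-neighbourhood of $\{|r|\le\eta\}$.

**Induction.** Assume (10) at step $k$, and let $x_i\in B$ be farther than $\eta$ from $\partial B$. If $r(x_i,t_k)\le-\eta$, then $r(x_i,t_{k+1})\le-\eta/2$ and there is nothing to prove.

If $S_i^k=\mathbf e_a$, then $u_i^{k+1}=(1-\alpha_k)u_i^k+\alpha_k$. The claim at step $k+1$ follows from (9) and Lemma 4.6(a).

Now let $S_i^k\ne\mathbf e_a$. If $r(x_i,t_k)\ge\eta$, then (10) and the continuity of $r$ give $(Au^k)_i\ge1-o(1)$. Since $\theta<1$, this contradicts Lemma 4.5. So we may assume $|r(x_i,t_k)|<\eta$. Using (10), Lemma 2.2(iii) and $(\gamma*Q)'\ge0$, we obtain
$$(Au^k)_i\ge\theta\big(\widetilde Q(\xi_i^k)+\delta\sigma\big)-o(\sigma).$$
Lemma 4.5 then yields $1\ge u_i^k\ge\widetilde Q(\xi_i^k)$. Consequently,
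$$u_i^{k+1}=(1-\alpha_k)u_i^k-\alpha_k\ge\max\big\{(1-\alpha_k)Q(\xi_i^k)-\alpha_k,\ \widetilde Q(\xi_i^k)-2\alpha_k\big\}-\sigma^2 .$$
By (9) and Lemma 4.6(b), this proves (10) at step $k+1$. All error terms are uniform in $i$ and $k$, so the induction holds for all large $n$.

**Conclusion.** Near a point with $x\in\operatorname{int}B$ and $r>0$, (10) gives $Au^k\ge1-o(1)$ for $k\ge k'$. Lemma 4.5 then forces $S_i^k=\mathbf e_a$. In case (B), Lemma 4.7 covers the earlier steps. ∎

## Appendix G. Proof of Theorem 4.1

**Shrinking balls.** Suppose $\bar B_R(x_0)\times\{t'\}\subset\Omega^a$, with $t'>0$ and $R$ small. Apply Lemma 4.8(A) on a slightly larger ball, with
$$r=R-|x-x_0|+c_0(t-t'),\qquad h=-C/R,\qquad c_0=-2\kappa\sqrt{C/R}.$$
For a constant $C=C(d,\rho)$, the hypotheses hold until the radius of the zero set falls to $R/2$. Hence there is $c_1>0$, independent of $R$, such that
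$$(x_0,t)\in\Omega^a\qquad\text{for }t'<t<\min\{t'+c_1R^{3/2},T\}. \tag{11}$$
For $\bar B_R(x_0)\subset\Omega_0^a$, the same barrier in case (B) gives $(x_0,0)\in\Omega^a$. This proves the assertion about initial data.

**The viscosity inequality.** Let $\chi^a-\varphi$ have a local minimum at $(x_0,t_0)\in O\times(0,T)$. If this point is in $\Omega^a$, then $\varphi$ has a local maximum there, and both sides of the required inequality vanish.

Otherwise normalize $\varphi(x_0,t_0)=0$, and subtract $|x-x_0|^4+|t-t_0|^4$ from $\varphi$. Then, locally,
$$\{\varphi\ge0\}\setminus\{(x_0,t_0)\}\subset\Omega^a. \tag{12}$$
Suppose that $\partial_t\varphi<F(x_0,\nabla\varphi,\nabla^2\varphi)$ at $(x_0,t_0)$. We derive the contradiction $(x_0,t_0)\in\Omega^a$.

*Case 1: $\nabla\varphi(x_0,t_0)\ne0$.* Let $r_0(\cdot,t)$ be the signed distance to $\{\varphi(\cdot,t)=0\}$, with the sign of $\varphi$. It is smooth near $(x_0,t_0)$. Dividing the assumed inequality by $|\nabla\varphi|$ gives $\partial_tr_0<\kappa G(\Delta_\rho r_0)$ at that point.

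On a small cylinder centred there, we can therefore choose constants with
$$\partial_tr_0\le c_0,\qquad\Delta_\rho r_0\ge h,\qquad c_0|c_0|<\kappa^2h.$$
By (12) and compactness, there is $\eta>0$ such that every point of the bottom or lateral boundary with $r_0\ge-\eta$ lies in $\Omega^a$. Lemma 4.8(A) with $r=r_0+\eta$ gives the contradiction.

*Case 2: $\nabla\varphi(x_0,t_0)=0$.* Now $\beta=-\partial_t\varphi(x_0,t_0)>0$. For small $s>0$ and $x$ near $x_0$,
$$\varphi(x,t_0-s)\ge\beta s/2-C|x-x_0|^2.$$
By (12), the slice of $\Omega^a$ at time $t_0-s$ contains a closed ball about $x_0$ of radius $R=c_2\sqrt s$, with $c_2>0$ fixed. For small $s$ we have $c_1R^{3/2}>s$, so (11) gives the contradiction. ∎

## Appendix H. Proofs of Corollaries 4.2 and 4.3

**Corollary 4.2(i).** The sets $\Omega^a$ and $\Omega^b$ are open and disjoint, so neither meets the hypersurface. Let $r$ be its signed distance, positive in $\Omega^a$. Then $r$ touches $\chi^a$ from below, and $-r$ touches $\chi^b$ from below. Since $G$ is odd, the two inequalities give $\partial_tr=\kappa G(\Delta_\rho r)$. This is (1), because $V=\partial_tr$ and $H_\rho=-\Delta_\rho r$.

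**Corollary 4.2(ii).** For constant $\rho$, the function $F$ is continuous, degenerate elliptic and independent of $x$. The standard theory [8], [9, §8] then gives two facts on the torus. Every continuous datum has a unique continuous solution. A bounded upper semicontinuous subsolution lies below a bounded lower semicontinuous supersolution if it does so at $t=0$.

Equation (4) is invariant under multiplication by positive constants, so we may assume $v^a(\cdot,0)\le1$. Theorem 4.1 and comparison give $v^a\le\chi^a$. Hence $\{v^a>0\}\subset\Omega^a$, and (3) completes the proof. ∎

**Corollary 4.3.** For small $s_1$, the hypersurfaces $\Gamma_s$ with $|s|\le3s_1$ foliate a neighbourhood of $\Gamma$, and $H_\rho/s\ge c>0$ on them for $s\neq0$. Define $\tau=s$ on $\Gamma_s$, and extend $\tau$ by constants on either side.

Let $f$ be smooth and nondecreasing, zero on $(-\infty,0]$, positive on $(0,\infty)$, and equal to one on $[s_1,\infty)$. Put
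$$s(t)=\big(\max\{\sqrt{s_0}-\beta t,0\}\big)^2,\qquad\varphi(x,t)=f(-\tau(x)-s(t)).$$
Where $f'>0$ we have $-\tau\ge s(t)$, so
$$F(x,\nabla\varphi,\nabla^2\varphi)=\kappa f'|\nabla\tau|\,G(-H_\rho)\ge c'f'\sqrt{s(t)},\qquad\partial_t\varphi=2\beta f'\sqrt{s(t)},$$
with $c'>0$ fixed. Elsewhere both quantities vanish. Taking $\beta=c'/2$ makes $\varphi$ a classical subsolution, and $\varphi(\cdot,0)\le\chi^1(\cdot,0)$.

If $\varphi>\chi^1$ somewhere, then for small $\eta>0$ the function $\chi^1-\varphi+\eta/(T-t)$ has a negative minimum at a time in $(0,T)$. This contradicts the supersolution inequality. So $\Omega^1$ contains the inside of $\Gamma$ once $s(t)=0$. The same argument applies to class 2 on the outside. Openness and disjointness give equality. ∎

## Appendix I. Proof of Proposition 4.4

Put $\eta=(2-\varepsilon)/4$, so that $-\theta(1-2\eta)=2\eta$. Suppose $U^k_{ja}\ge1-\eta$ on $B$, and let $b\ne a$. Then $U^k_{ja}-U^k_{jb}$ is at least $1-2\eta$ on $B$ and at least $-1$ elsewhere.

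By Lemma 2.2(ii), $\sum_{x_j\in B}A_{ij}\ge\frac12-o(1)$ for every $x_i\in B$. Hence
$$Z^k_{ia}-Z^k_{ib}\ge\tfrac12(1-2\eta)-\tfrac12+2\eta-o(1)=\eta-o(1)>0 .$$
All nodes in $B$ select $a$, so the hypothesis persists at step $k+1$. ∎

## Appendix J. Proof of Proposition 5.1

We first show that, whenever $U\in\Sigma$ agrees with the labels and $S$ selects a maximal score at every node in $O$,
$$\|S-U\|_F^2\ge cn\sigma. \tag{13}$$

Choose two differently labelled balls at minimal distance, with labels 1 and 2, say. A shortest segment between them meets no other ball, since that ball would form a closer differently labelled pair with one of them. We can therefore join the two spheres through $O$ by at least $c\sigma^{1-d}$ parallel segments. These can be taken $\sigma$-separated and at a fixed distance from the other balls.

Put $Y(x)=\sum_jA_j(x)U_j$ and $m=Y_1-\max_{b\ne1}Y_b$. By Lemma 2.2, $m$ has Lipschitz constant $O(1/\sigma)$. On the first sphere $Y_1\ge\frac12-o(1)$, so $m\ge-o(1)$. Likewise $m\le o(1)$ on the second. Each segment thus contains a point where $|m|=o(1)$.

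For a small fixed $\eta$, the balls of radius $\eta\sigma$ about these points are disjoint, and $|m|\le\theta/4$ on them. Each contains a ball of radius $\eta\sigma/3$ lying in $O$. Together they contain at least $cn\sigma$ unlabelled nodes.

At such a node, the two largest entries of $Y$ differ by at most $\theta/4$. If $S_i=\mathbf e_b$, there is therefore $b'\ne b$ with $Y_b-Y_{b'}\le\theta/4$. The inequality $Z_{ib}\ge Z_{ib'}$ gives $U_{ib}-U_{ib'}\le1/4$, so $U_{ib}\le5/8$. This proves (13).

As long as all earlier steps are smaller than one, the unlabelled rows of $U^k$ are positive, and GFW selects maximal scores. It also leaves the labelled rows unchanged. The descent lemma and (13) give
$$E(U^k)-E(U^{k+1})\ge\tfrac L2\alpha_k^2\|S^k-U^k\|_F^2\ge\tfrac c2Ln\sigma\,\alpha_k^2 .$$
Since $E\ge0$ and $E(U^0)=o(Ln\sigma)$, induction shows that all $\alpha_k<1$ for large $n$. Summing over $k$ gives the stated bound, which implies (S1). Finally, the quantity in (S2) is at most $\delta^{-1}\sum_k\alpha_k^2\to0$. ∎
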